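\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deterministic Cake Cutting with Near-Optimal Incentive Ratio\\ for Every Nash Welfare Guarantee Above $1/\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of a cake among any number of strategic agents with piecewise constant valuations, when parts of the cake may be discarded. A mechanism is \emph{$\alpha$-MNW} if every agent receives at least an $\alpha$ fraction of her utility under the Maximum Nash Welfare (MNW) rule. Bei, Tao, Wu and Yang showed that this rule has incentive ratio $2$, and that randomized mechanisms can trade some of the guarantee for a smaller ratio. They asked for the best such trade-off, and whether randomization can be avoided.

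We answer both questions for every $\alpha\ge 1/\sqrt2$. For each $\epsilon>0$, we give a \emph{deterministic} $\alpha$-MNW mechanism with incentive ratio at most $2\alpha+\epsilon$, whereas no $\alpha$-MNW mechanism, even a randomized one, has ratio below $2\alpha$.

For smaller guarantees, deterministic mechanisms can come arbitrarily close to truthfulness. For every $\epsilon\in(0,1]$, incentive ratio $1+\epsilon$ is compatible with a $(\sqrt\epsilon/9)$-MNW guarantee, and with an $\epsilon$-MNW guarantee in polynomial time. We also show that the Partial Allocation mechanism has incentive ratio exactly $e^{1/e}$ in cake cutting.
\end{abstract}

\section{Introduction}

Cake cutting asks how to share a divisible resource, modeled by the interval $[0,1]$, among agents who value its parts differently. The Maximum Nash Welfare (MNW) rule maximizes the product of the agents' utilities. Its allocations are envy-free and Pareto optimal, and it behaves monotonically when resources or agents are added \cite{Wel85,SHS19}. An agent's MNW utility is therefore a natural benchmark for what she deserves.

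The rule can be manipulated. The \emph{incentive ratio} of a mechanism is the largest factor by which an agent can raise her utility by lying, and Bei, Tao, Wu and Yang \cite{BTWY23} proved that it equals $2$ for the MNW rule in cake cutting. To lower it, we have to settle for an \emph{$\alpha$-MNW} mechanism, which promises every agent only an $\alpha$ fraction of her benchmark.

For homogeneous divisible items, the standard tool is to discard part of each bundle as a substitute for a payment. The Partial Allocation (PA) mechanism of Cole, Gkatzelis and Goel \cite{CGG13} is truthful and $1/e$-MNW in this way. On a cake, such payments can be evaded. A deterministic mechanism has to decide \emph{which} part to discard, and an agent's true valuation may vanish on exactly that part. Bei \textit{et al.} avoid this by discarding a random part. For each $c\in[0,1]$ they obtain an $e^{-c}$-MNW mechanism with incentive ratio $2^{1-c}$ in expectation, and they show that a guarantee above $2^{-c}$ is impossible at this ratio.

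These bounds meet only at the MNW rule itself. Moreover, to our knowledge, no deterministic cake cutting mechanism was known to combine an incentive ratio below $2$ with any constant MNW guarantee. This leads to the question that we study: \emph{What is the best trade-off between incentives and Nash welfare in cake cutting, and how much of it can be achieved without randomization?}

\subsection{Our Results}

Throughout, valuations are piecewise constant, disposal is free, and all guarantees are taken in the worst case over the number of agents.

Our main result settles the question for every $\alpha\in[1/\sqrt2,1]$: the infimum of the incentive ratios of $\alpha$-MNW mechanisms is $2\alpha$, with or without randomization (Theorem~\ref{thm:main}). The lower bound is that of \cite{BTWY23}. Our contribution is a deterministic mechanism that comes arbitrarily close to it. At $\alpha=3/4$, for example, it has ratio $1.5+\epsilon$. The previous bounds were $2$ for deterministic mechanisms and about $1.64$ for randomized ones.

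The mechanism rests on two observations. First, if the discarded cake is spread much more finely than every reported valuation, then at most one agent can evade her payment, namely the one with the finest true valuation. We call her the \emph{leader}. Every other agent faces a pattern too fine for her, whatever she reports, because the leader's report is still present. Second, the leader can be compensated for honesty out of the other agents' payments. An agent who holds cake that the leader likes imposes an externality, so some of her cake was going to be discarded anyway.

Next, we show that deterministic mechanisms can have incentive ratio $1+\epsilon$, for any $\epsilon\in(0,1]$, with a guarantee that does not depend on the number of agents. A simple polynomial-time mechanism is $\epsilon$-MNW (Theorem~\ref{thm:cap}). Using a leader improves the order of the guarantee to $\sqrt\epsilon$ (Theorem~\ref{thm:sqrt}). We do not know whether this order is optimal, and we do not settle the case of exact truthfulness.

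Finally, Bei \textit{et al.} placed the incentive ratio of the PA mechanism in cake cutting between $e^{1/e}$ and $e$, and asked for tighter bounds. We show that it is $e^{1/e}$ (Theorem~\ref{thm:pa}).

\subsection{Related Work}

Chen \textit{et al.} \cite{CLPP13} give a deterministic truthful envy-free mechanism for piecewise uniform valuations. For piecewise constant valuations, Bu, Song and Tao \cite{BST23} show that determinism, truthfulness and proportionality are incompatible, already for two agents. Randomization removes this obstacle \cite{MT10,CLPP13}. Deterministic relaxations of truthfulness include additive approximation \cite{ML17} and truthfulness for risk-averse agents \cite{BST23,HST25}. These relaxations have been studied together with proportionality or envy-freeness, whereas an agent's MNW utility can be $n$ times her proportional share.

For homogeneous divisible items, the incentive ratio $2$ of the MNW rule is due to \cite{CDZZ12}. Zeng \textit{et al.} \cite{ZBKG25} learn mechanisms that trade Nash welfare against manipulability from samples. Aziz, Lederer and Vollen \cite{ALV26} prove the ratio $2$ for budget division with concave utilities. Their proof combines the first-order condition for Nash welfare with the externality bound of \cite{CGG13}. Our Lemma~\ref{lem:cost} is the same calculation with the externality terms kept.

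The idea that all participants but one can be protected by the complexity of someone else's input is familiar from infinite hat puzzles \cite{HT08}.

\section{Preliminaries}

There are $n\ge2$ agents. Agent $i$ has a piecewise constant density $f_i:[0,1]\to\R_{\ge0}$ with positive integral. We ignore sets of measure zero, and all partitions consist of finitely many intervals, called \emph{cells}. An \emph{allocation} gives the agents disjoint finite unions of intervals, and it need not cover the cake. A mechanism $M$ maps each profile $(f_1,\dots,f_n)$, for each $n$, to an allocation. We write $f_{-i}$ for the profile without agent $i$.

A \emph{bundle} is a piecewise constant function $x:[0,1]\to[0,1]$, and a set $S$ is identified with its indicator $\one_S$. We write $\ip{\phi}{x}=\int_0^1\phi x$ and $v_i(x)=\ip{f_i}{x}$. A \emph{fractional allocation} is a tuple of bundles with $\sum_i x_i\le1$.

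\begin{definition}[Incentive Ratio]
The \emph{incentive ratio} of $M$ is the least $\rho\in[1,\infty]$ such that
\[
v_i(M_i(f_i',f_{-i}))\le\rho\cdot v_i(M_i(f_i,f_{-i}))
\]
for every $n$, every profile, every agent $i$ and every report $f_i'$. For a randomized mechanism, both sides are replaced by their expectations.
\end{definition}

\paragraph{Rounding}
Consider a fractional allocation and a partition on whose cells all the $x_i$ are constant. To \emph{round} the allocation on this partition, we cut from each cell $I$, from left to right, pieces of lengths $\int_Ix_1,\dots,\int_Ix_n$, and give the $i$-th piece to agent $i$. Her set then has the same integral as $x_i$ over every cell. In particular, rounding preserves her value if her density is constant on the cells.

\subsection{Maximum Nash Welfare}

An allocation is \emph{MNW} if it maximizes $\prod_iv_i(A_i)$. By rounding, fractional allocations cannot do better. We use the following known facts.

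\begin{theorem}[\cite{EG59,SHS19}]\label{thm:mnw}
Let $A$ be an allocation with $u_i=v_i(A_i)>0$ for all $i$, and let $p=\max_if_i/u_i$. Then $A$ is MNW if and only if it covers $\{p>0\}$ and $f_i/u_i=p$ on $A_i$ for every $i$. All MNW allocations give the same utilities. When an agent is removed, no other agent's MNW utility decreases.
\end{theorem}

From now on, $A$ denotes an MNW allocation that discards $\{p=0\}$, and $u_i=v_i(A_i)$. We call $f_i/u_i$ the \emph{bid} of agent $i$, and $p$ the \emph{price}. Thus every allocated point goes to a highest bidder, and
\[
\ip{p}{A_i}=1,\qquad \int_0^1p=n,\qquad v_i([0,1])\le nu_i .
\]
A mechanism is \emph{$\alpha$-MNW} if on every profile each agent $i$ receives value at least $\alpha u_i$. For randomized mechanisms, we require this only in expectation.

\subsection{Cost and Width}

For an agent $i$ and a bundle $x$, let
\[
W_i(x)=\max\Big\{\sum_{j\ne i}\ln v_j(x_j)\ :\ \sum_{j\ne i}x_j\le1-x\Big\},
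\qquad C_i(x)=W_i(0)-W_i(x)\in[0,\infty].
\]
We call $C_i(x)$ the \emph{cost} of $x$, and we write $c_i=C_i(A_i)$. The function $C_i$ does not depend on the report of agent $i$. It is nondecreasing and convex, and $C_i(0)=0$.

Fix a partition on whose cells all $f_j$ with $j\neq i$ are constant. The other agents care only about how much of each cell is left to them. Hence $C_i(x)$ depends only on the integrals of $x$ over the cells. Moreover, $e^{-C_i(x)}$ is a continuous function of these integrals, since it is the maximum of a polynomial over the compact set of ways to share the remainders.

\begin{lemma}\label{lem:cost}
For every agent $i$ and every bundle $x$,
\[
\frac{v_i(x)}{u_i}\le\ip{p}{x}\le1+C_i(x)-c_i .
\]
In particular, $0\le c_i\le1$.
\end{lemma}

\begin{proof}
The first inequality holds because $f_i/u_i\le p$. For the second, assume that $C_i(x)<\infty$, and let $(x_j)_{j\ne i}$ attain $W_i(x)$. Since $A$ is MNW, we have $W_i(A_i)=\sum_{j\ne i}\ln u_j$. Using $t\ge1+\ln t$,
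\[
\ip{p}{x}\le n-\sum_{j\ne i}\ip{p}{x_j}\le n-\sum_{j\ne i}\frac{v_j(x_j)}{u_j}
\le1-\sum_{j\ne i}\ln\frac{v_j(x_j)}{u_j}=1+C_i(x)-c_i .
\]
Taking $x=0$ gives $c_i\le1$.
\end{proof}

The \emph{width} $w(f)$ of a density $f$ is the length of the shortest maximal interval on which $f$ is constant. The \emph{leader} of a profile is the agent whose density has the smallest width, with ties broken by index. The other agents are \emph{followers}. The next lemma says that an agent hardly notices rearrangements at a scale far below her width.

\begin{lemma}\label{lem:width}
Suppose that bundles $x$ and $x'$ have the same integral over every cell of a partition whose cells have length at most $\eta\, w(f_i)$. Then $v_i(x)\le v_i(x')+2\eta nu_i$.
\end{lemma}

\begin{proof}
Cells on which $f_i$ is constant contribute equally to $v_i(x)$ and $v_i(x')$. A maximal interval on which $f_i$ is constant meets at most two of the remaining cells, and they cover at most a $2\eta$ fraction of it. So the remaining cells have total value at most $2\eta\, v_i([0,1])\le2\eta nu_i$.
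\end{proof}

\section{The Partial Allocation Mechanism}

As a first use of Lemma~\ref{lem:cost}, we determine how much an agent gains by evading her payment in the PA mechanism. In our notation, this mechanism takes the partition induced by the reported densities. In each cell $I$, it gives agent $i$ the rightmost $e^{-c_i}$ fraction of $A_i\cap I$.

\begin{theorem}\label{thm:pa}
In cake cutting, the PA mechanism has incentive ratio exactly $e^{1/e}$.
\end{theorem}

\begin{proof}
The lower bound $e^{1/e}$ is proved in \cite{BTWY23}. For the upper bound, suppose that a misreport gives agent $i$ the MNW bundle $A_i'$, of cost $c'=C_i(A_i')$, and the final set $S'$. On every cell, $S'$ has the same integral as $e^{-c'}\one_{A_i'}$. By convexity,
\[
C_i(S')=C_i(e^{-c'}\one_{A_i'})\le c'e^{-c'}\le 1/e .
\]
Applying Lemma~\ref{lem:cost} to the true profile gives
\[
v_i(S')\le(1+1/e-c_i)\,u_i\le e^{1/e}\cdot e^{-c_i}u_i ,
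\]
and $e^{-c_i}u_i$ is her utility when she tells the truth.
\end{proof}

\section{The Optimal Trade-off for Large Guarantees}

In this section, we prove our main result.

\begin{theorem}\label{thm:main}
Let $\alpha\in[1/\sqrt2,1]$. For every $\epsilon>0$, there is a deterministic $\alpha$-MNW cake cutting mechanism with free disposal whose incentive ratio is at most $2\alpha+\epsilon$. Every $\alpha$-MNW mechanism, deterministic or randomized, has incentive ratio at least $2\alpha$.
\end{theorem}

\subsection{The Mechanism}

Let $\eta=\epsilon\alpha/(2n)$. For $c\in[0,1]$, define
\[
y(c)=\min\Big\{1,\frac{2\alpha}{1+c}\Big\}\in[\alpha,1].
\]
The mechanism has four steps. All choices are made by fixed deterministic rules.
\begin{enumerate}
\item Compute $A$, $p$, all $u_i$ and $c_i$, and the leader $\ell$ for the reported profile. Let $r=f_\ell/(u_\ell\, p)$ where $p>0$, and $r=0$ elsewhere. Thus $r\in[0,1]$ compares the leader's bid with the price.
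\item Give each follower $j$ the bundle
\[
x_j=\big((1-r)\,y(c_j)+r\alpha\big)\one_{A_j}.
\]
\item Let $z$ be a bundle maximizing $v_\ell(z)$ subject to $C_\ell(z)\le\alpha$. Give the leader
\[
x_\ell=\begin{cases}
y(c_\ell)\one_{A_\ell}, & c_\ell\ge1-\alpha,\\
\alpha\one_{A_\ell}+(1-\alpha)\,rz, & c_\ell<1-\alpha.
\end{cases}
\]
\item Round $(x_1,\dots,x_n)$ on a partition with cells of length at most $\eta\, w(f_\ell)$, on which all reported densities and all $x_i$ are constant.
\end{enumerate}

The maximum in Step 3 exists. Averaging $z$ over the partition induced by the reports changes neither its value nor its cost, which reduces the problem to a compact set. The bundles form a fractional allocation: on a follower's set $A_j$ we have $x_j\le1-(1-\alpha)r$ and $x_\ell\le(1-\alpha)r$, and elsewhere only the leader receives anything.

Since $x_i\ge\alpha\one_{A_i}$ for every $i$, and rounding preserves the reported values, the mechanism is $\alpha$-MNW.

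\subsection{Upper Bound}

Below, unprimed symbols refer to the true profile. We first bound what an agent can obtain before rounding.

\begin{lemma}\label{lem:any}
Let $x'$ be the bundle computed for agent $i$ when she makes an arbitrary report, whether it makes her the leader or a follower. Then
\[
C_i(x')\le\alpha\qquad\text{and}\qquad v_i(x')\le2\alpha\Big(1-\frac{c_i}{2}\Big)u_i .
\]
\end{lemma}

\begin{proof}
Let $A_i'$ be her MNW bundle under the report, and let $c'=C_i(A_i')\le1$. There are two cases.

If she is a follower, or if $c'\ge1-\alpha$, then $x'\le y(c')\one_{A_i'}$. Hence $C_i(x')\le2\alpha c'/(1+c')\le\alpha$. By Lemma~\ref{lem:cost},
\[
\frac{v_i(x')}{u_i}\le\frac{2\alpha}{1+c'}(1+c'-c_i)\le2\alpha\Big(1-\frac{c_i}{2}\Big).
\]

Otherwise, $c'<1-\alpha$ and $x'\le\alpha\one_{A_i'}+(1-\alpha)z'$ for a bundle $z'$ of cost at most $\alpha$. By convexity and $2\alpha^2\ge1$,
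\[
C_i(x')\le2\alpha(1-\alpha)\le2\alpha-1\le\alpha .
\]
Lemma~\ref{lem:cost} now gives $v_i(x')/u_i\le2\alpha-c_i\le2\alpha(1-c_i/2)$.
\end{proof}

Next, we show that the cake passed to the leader never leaves a follower with too little.

\begin{lemma}\label{lem:follower}
Every follower $j$ has $v_j(x_j)\ge(1-c_j/2)\,u_j$.
\end{lemma}

\begin{proof}
Write $c=c_j$ and $y=y(c)$, and let $\bar r=\ip{pr}{A_j}=v_\ell(A_j)/u_\ell\in[0,1]$. In the absence of $j$, one feasible allocation adds $A_j$ to the leader's set and leaves the other sets unchanged. Therefore
\[
c\ge\ln(1+\bar r)\ge\bar r\ln2\ge\tfrac23\bar r .
\]
Since $f_j/u_j=p$ on $A_j$ and $y\ge\alpha$,
\begin{equation}\label{eq:follower}
\frac{v_j(x_j)}{u_j}=y-\bar r\,(y-\alpha)\ge y-\tfrac32c\,(y-\alpha).
\end{equation}
If $y=1$, the right-hand side is at least $1-c/2$, because $\alpha\ge2/3$. Otherwise $y=2\alpha/(1+c)$. Let $d=c(1-c)\le1/4$. As $\alpha\ge9/13$, the right-hand side of \eqref{eq:follower} is then
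\[
\frac{\alpha(2-\frac32d)}{1+c}\ge\frac{13\alpha/8}{1+c}\ge\frac{9/8}{1+c}\ge\frac{1+d/2}{1+c}=1-\frac c2 .\qedhere
\]
\end{proof}

The leader may be able to exploit the rounding. We therefore compare her bundle with the best of \emph{all} bundles of cost at most $\alpha$.

\begin{lemma}\label{lem:leader}
The leader has $v_\ell(z)\le2\alpha\, v_\ell(x_\ell)$.
\end{lemma}

\begin{proof}
Write $c=c_\ell$ and $V=v_\ell(z)/u_\ell=\ip{pr}{z}$. By Lemma~\ref{lem:cost},
\[
V\le\ip{p}{z}\le1+\alpha-c .
\]
Suppose first that $c\ge1-\alpha$. Then $V\le2\alpha$, and also
\[
(1+c)V\le(1+c)(1+\alpha-c)\le(1+\alpha/2)^2\le4\alpha^2,
\]
where the last step uses $\alpha\ge2/3$. Together these give $V\le2\alpha\,y(c)$, as required.

Now suppose that $c<1-\alpha$. By the Cauchy--Schwarz inequality, $V^2\le\ip{pr^2}{z}\ip{p}{z}$. Hence
\[
\frac{v_\ell(x_\ell)}{u_\ell}=\alpha+(1-\alpha)\ip{pr^2}{z}\ge\alpha+\frac{1-\alpha}{1+\alpha}V^2 .
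\]
It remains to check that $\phi(V)=2\alpha\big(\alpha+\frac{1-\alpha}{1+\alpha}V^2\big)-V$ is nonnegative on $[0,1+\alpha]$. On this interval its derivative is at most $4\alpha(1-\alpha)-1\le0$, so
\[
\phi(V)\ge\phi(1+\alpha)=(1-\alpha)(2\alpha^2-1)\ge0 .\qedhere
\]
\end{proof}

We can now prove the first half of Theorem~\ref{thm:main}.

\begin{lemma}
The mechanism has incentive ratio at most $2\alpha+\epsilon$.
\end{lemma}

\begin{proof}
Agent $i$ obtains $v_i(x_i)$ by telling the truth. Suppose that a misreport gives her the bundle $x'$, which is rounded to the set $S'$.

Assume first that $i$ is the leader of the true profile. The other agents' densities are constant on the cells used for rounding, so $C_i(S')=C_i(x')\le\alpha$ by Lemma~\ref{lem:any}. The choice of $z$ and Lemma~\ref{lem:leader} give
\[
v_i(S')\le v_i(z)\le2\alpha\,v_i(x_i).
\]

Assume next that $i$ is a follower in the true profile. The density $f_\ell$ of the true leader is still among the reports. Whoever leads the manipulated profile, the cells therefore have length at most $\eta\,w(f_\ell)\le\eta\,w(f_i)$. By Lemmas~\ref{lem:width} and~\ref{lem:any},
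\[
v_i(S')\le2\alpha\Big(1-\frac{c_i}2\Big)u_i+\epsilon\alpha u_i\le(2\alpha+\epsilon)\,v_i(x_i).
\]
The last step uses Lemma~\ref{lem:follower} and $v_i(x_i)\ge\alpha u_i$.
\end{proof}

If all true and reported breakpoints are rational, the additive $\epsilon$ can be removed. Let the leader be an agent whose breakpoints have the largest denominator $D$, and round on a partition that includes all multiples of $1/D!$. A follower's true density is then constant on the cells, whatever she reports.

\subsection{Lower Bound}

The second half of Theorem~\ref{thm:main} is the bound of \cite{BTWY23}, which uses instances from \cite{CGG13}. It is stated there for deterministic mechanisms. We include a short version of the argument that covers randomized ones.

\begin{lemma}
Every $\alpha$-MNW mechanism has incentive ratio at least $2\alpha$.
\end{lemma}

\begin{proof}
Let $\rho$ be the incentive ratio. Split the cake into $m>n^2$ equal intervals. Each agent independently draws a uniformly random favorite interval. She values it at $1+1/m$ and every other interval at $1/m$. The utilities in any allocation sum to at most $n+1$.

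Suppose that agent $i$ instead reports the value $1/m$ for every interval. With probability at least $1-n^2/m$, the other agents have distinct favorites. By Theorem~\ref{thm:mnw}, it is then MNW to give them their favorites and to give the rest to agent $i$. So her expected reported value is at least $\alpha(1-n/m)(1-n^2/m)$. What she receives is independent of her own favorite, so her expected true value is twice her expected reported value. Summing over the agents,
\[
\rho\,(n+1)\ge2\alpha n\,(1-n/m)(1-n^2/m).
\]
Let $m\to\infty$, and then $n\to\infty$.
\end{proof}

\section{Incentive Ratios Close to One}

We now give two deterministic mechanisms with incentive ratio $1+\epsilon$. The first is simpler, and the second has the better guarantee for small $\epsilon$.

\subsection{A Polynomial-Time Mechanism}

For each agent $i$, let $q^i$ be the price function of the profile $f_{-i}$. The mechanism gives her the most valuable subset $S_i\subseteq A_i$ with $\ip{q^i}{S_i}\le\epsilon$. This takes $n$ fractional knapsack computations and $n+1$ MNW computations, so it runs in polynomial time on rational inputs \cite{DPSV08}.

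\begin{theorem}\label{thm:cap}
For every $\epsilon\in(0,1]$, this deterministic mechanism is $\epsilon$-MNW and has incentive ratio at most $1+\epsilon$.
\end{theorem}

\begin{proof}
Fix $i$ and write $q=q^i$. By Theorem~\ref{thm:mnw}, $q\le p$ and $\int(p-q)=1$. Since $\ip{q}{A_i}\le1$, she can afford an $\epsilon$ fraction of each part of $A_i$, which proves the guarantee. Her truthful utility is $u_i\ip{p}{S_i}$. Any report gives her a set $S'$ with $\ip{q}{S'}\le\epsilon$, of value at most $u_i\ip{p}{S'}$. It suffices to show that $\ip{p}{S'}\le(1+\epsilon)\ip{p}{S_i}$.

If $\ip{q}{A_i}\le\epsilon$, then $\ip{p}{S_i}=1$ and $\ip{p}{S'}\le\ip{q}{S'}+1\le1+\epsilon$. So assume that $\ip{q}{A_i}>\epsilon$.

Let $\tau\ge1$ be the largest factor by which another agent's MNW utility grows when $i$ is removed, and let $J$ be the set of agents attaining it. Then $p\le\tau q$ outside $A_i$. Consider $D=\{p\ge\tau q,\ p>0\}$. It contains the sets that the agents of $J$ receive in the absence of $i$, so $\ip{q}{D}\ge|J|$. Under $A$, all of $D\setminus A_i$ is held by agents of $J$, so $\ip{q}{D\setminus A_i}\le|J|/\tau$. Hence $E=D\cap A_i$ satisfies
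\[
b:=\ip{q}{E}\ge1-1/\tau .
\]
Note that $p\ge\tau q$ on $E$, and $p\le\tau q$ outside $E$.

If $b\ge\epsilon$, replace $S'\setminus E$ by a subset of $E\setminus S'$ with the same $q$-price. This gives an affordable subset of $A_i$ without lowering the $p$-price, so $\ip{p}{S'}\le\ip{p}{S_i}$.

If $b<\epsilon$, then $\ip{p}{S'}\le\ip{p}{E}+\tau(\epsilon-b)$. Taking $E$ and spending the remaining budget inside $A_i$ shows that $\ip{p}{S_i}\ge\ip{p}{E}+\epsilon-b$. As $\ip{p}{E}\ge\tau b$, the ratio of the second bound to the first is at least
\[
\frac{\tau b+\epsilon-b}{\tau\epsilon}
=1-\Big(1-\frac1\tau\Big)\frac{\epsilon-b}{\epsilon}
\ge1-\frac{b(\epsilon-b)}{\epsilon}\ge1-\frac\epsilon4\ge\frac1{1+\epsilon}.\qedhere
\]
\end{proof}

\subsection{A Square-Root Guarantee}

\begin{theorem}\label{thm:sqrt}
For every $\epsilon\in(0,1]$, there is a deterministic $(\sqrt\epsilon/9)$-MNW cake cutting mechanism with free disposal whose incentive ratio is at most $1+\epsilon$.
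\end{theorem}

The followers will receive their PA bundles scaled down by a factor $\theta$. The leader will receive the best outcome that a rounding could give her, as far as it fits into what the followers leave. They leave at least a $1-\theta$ fraction of every part of the cake, so she loses at most a $\theta$ fraction of her best outcome. The main step is to show that the loss is in fact $O(\theta^2)$.

Let $\theta=\sqrt\epsilon/3$ and $\eta=\epsilon\theta/(2en)$. For each agent $i$, fix a partition $\G_i$ that depends only on $f_{-i}$. We require that all $f_j$ with $j\ne i$ are constant on its cells, and that the cells have length at most $\eta\min_{j\ne i}w(f_j)$. Define the compact convex set
\[
K_i=\operatorname{conv}\big\{\theta e^{-C_i(x)}x\ :\ x\text{ is a bundle that is constant on the cells of }\G_i\big\}.
\]
Write $\bar z$ for the bundle obtained by averaging $z$ over each cell of $\G_i$. We call $z$ \emph{admissible} for $i$ if $\bar z\le k$ for some $k\in K_i$. This notion does not depend on her report. Since averaging preserves cost, $\theta e^{-c_i}\one_{A_i}$ is admissible. The mechanism is as follows.
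\begin{enumerate}
\item Give each follower $j$ the bundle $x_j=\theta e^{-c_j}\one_{A_j}$, and let $\kappa=1-\sum_{j\ne\ell}x_j$.
\item Give the leader $\ell$ her most valuable admissible bundle $x_\ell$ with $x_\ell\le\kappa$.
\item Round on a common refinement of $\G_1,\dots,\G_n$ on whose cells all $x_i$ are constant.
\end{enumerate}
By averaging, Step 2 may be restricted to bundles that are constant on a fixed refinement of $\G_\ell$ on which $f_\ell$ and $\kappa$ are constant. So the maximum exists.

We have $\kappa\ge1-\theta$ everywhere, and $\kappa=1$ on $A_\ell$. Hence every agent $i$ receives value at least $\theta e^{-c_i}u_i\ge\theta u_i/e\ge\sqrt\epsilon\,u_i/9$. Also, whatever an agent reports, the set she receives is admissible for her.

Lemma~\ref{lem:cost} and the inequality $1+t\le e^t$ give $e^{-C_i(x)}\ip{p}{x}\le e^{-c_i}$ for every bundle $x$. Therefore, for every profile,
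\begin{equation}\label{eq:menu}
\frac{v_i(k)}{u_i}\le\ip{p}{k}\le\theta e^{-c_i}\qquad\text{for all }k\in K_i .
\end{equation}

\begin{lemma}\label{lem:sqrt-follower}
A follower of the true profile gains at most a factor $1+\epsilon$ by misreporting.
\end{lemma}

\begin{proof}
For a follower $i$, the cells of $\G_i$ have length at most $\eta\,w(f_i)$. By Lemma~\ref{lem:width} and \eqref{eq:menu}, every admissible set has value at most $\theta e^{-c_i}u_i+2\eta nu_i\le(1+\epsilon)\theta e^{-c_i}u_i$.
\end{proof}

To analyze the leader, we use the dual of Step 2. This step maximizes $v_\ell(z)$ over $0\le z\le\kappa$ and $k\in K_\ell$, subject to $\bar z\le k$. These last constraints hold strictly when $z=0$ and $k$ is generated by the constant bundle $1/2$. Let $(x_\ell,k)$ be an optimal pair. By Lagrangian duality, there is a function $\mu\ge0$, constant on the cells of $\G_\ell$, such that $k$ maximizes $\ip{\mu}{\cdot}$ over $K_\ell$,
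\begin{equation}\label{eq:dual}
x_\ell=\kappa\ \text{ on }S:=\{f_\ell>\mu\},
\qquad\text{and}\qquad
v_\ell(x_\ell)=\ip{\mu}{k}+\int_S\kappa\,(f_\ell-\mu).
\end{equation}
Set
\[
T=S\setminus A_\ell,\qquad \sigma=\frac{v_\ell(x_\ell)}{u_\ell}\ge\frac\theta e,\qquad \delta=\frac{\theta}{1-\theta}\le\frac{3\theta}2\le\frac12 .
\]
Every function $\psi\ge0$ that is constant on the cells of $\G_\ell$ satisfies
\begin{equation}\label{eq:small}
(1-\theta)\ip{\psi}{S}\le\ip{\psi}{x_\ell}\le\ip{\psi}{k}.
\end{equation}

The set $T$ is where the followers are in the leader's way. The next lemma shows that if her utility is small, then so is her surplus on $T$.

\begin{lemma}\label{lem:surplus}
On $T$, we have $f_\ell-\mu\le(\sigma+\delta)f_\ell$.
\end{lemma}

\begin{proof}
We may assume that $\sigma<1$ and that $T$ has positive measure. Then $\mu$ is not identically zero, since otherwise $A_\ell\subseteq S$ and $\sigma\ge1$. So $(\mu,f_{-\ell})$ is a profile. Let $A'$, $u_j'$, $p'$ and $c_\ell'$ be its MNW allocation, utilities, price and cost.

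Apply \eqref{eq:menu} to this profile. The cell average of $\theta e^{-c_\ell'}\one_{A_\ell'}$ lies in $K_\ell$ and makes both inequalities tight. Hence so does the maximizer $k$. It follows that $\mu/u_\ell'=p'$ wherever $k>0$, and in particular on $S$. Also, \eqref{eq:small} with $\psi=p'$ gives $\ip{p'}{S}\le\delta$.

Let $\gamma_j=u_j'/u_j$. The true bid of a follower $j$ is at most $\gamma_jp'$, with equality on $A_j'$. The true bid of the leader is at most $\gamma_\ell p'$ outside $S$, and greater than $\gamma_\ell p'$ on $S$. We now bound the numbers $\gamma_j$ from both sides.

\emph{Lower bound on $\gamma_\ell$.} Let $D=\{j:\gamma_j\le\gamma_\ell\}$. Consider a point outside $S$ that is held under $A$ by an agent of $D$. There, $0<p\le\gamma_\ell p'$. Its holder under $A'$ must belong to $D$, since otherwise that agent's true bid would exceed $p$. So these points have total $p$-price at most $\gamma_\ell|D|$. Inside $S$, the leader outbids every follower in $D$. Moreover $\ip{p}{A_\ell\cap S}\le\sigma$, because $x_\ell=1$ on $A_\ell\cap S$. The sets held by $D$ under $A$ have total price $|D|$, so $|D|\le\gamma_\ell|D|+\sigma$. Thus $\gamma_\ell\ge1-\sigma$.

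\emph{Upper bound on $\gamma=\max_j\gamma_j$.} Every point of $T$ is held under $A$ by a follower, so
\begin{equation}\label{eq:T}
\gamma_\ell p'<f_\ell/u_\ell\le p\le\gamma p'\qquad\text{on }T .
\end{equation}
Hence $\gamma>\gamma_\ell$, and $J=\{j:\gamma_j=\gamma\}$ consists of followers. For $j\in J$, the true bid of $j$ on $A_j'\setminus S$ is $\gamma p'$, which exceeds the true bid of every agent outside $J$. So $J$ also holds these points under $A$. This gives $|J|\ge\gamma(|J|-\delta)$, and thus $\gamma\le1/(1-\delta)$.

On $T$, we have $\mu/u_\ell=\gamma_\ell p'$. By \eqref{eq:T},
\[
\mu\ge\frac{\gamma_\ell}{\gamma}f_\ell\ge(1-\sigma)(1-\delta)f_\ell\ge(1-\sigma-\delta)f_\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
By Lemma~\ref{lem:sqrt-follower}, only the leader remains to be considered. The function $\psi=\max_{j\ne\ell}f_j/u_j$ is constant on the cells of $\G_\ell$, is at most $p$, and equals $p$ on $T$. By \eqref{eq:small} and \eqref{eq:menu},
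\[
v_\ell(T)\le u_\ell\ip{\psi}{S}\le\delta u_\ell .
\]
Any report gives the leader an admissible set $S'$, so $\ip{\mu}{S'}\le\ip{\mu}{k}$. Recall that $1-\kappa$ is at most $\theta$ and vanishes on $A_\ell$. By \eqref{eq:dual} and Lemma~\ref{lem:surplus},
\[
v_\ell(S')\le\ip{\mu}{k}+\int_S(f_\ell-\mu)
\le v_\ell(x_\ell)+\theta\int_T(f_\ell-\mu)
\le\big(\sigma+\theta\delta(\sigma+\delta)\big)u_\ell .
\]
Dividing by $v_\ell(x_\ell)=\sigma u_\ell$, her gain is at most
\[
1+\theta\delta\Big(1+\frac\delta\sigma\Big)\le1+\frac32\Big(1+\frac{3e}2\Big)\theta^2\le1+9\theta^2=1+\epsilon .\qedhere
\]
\end{proof}

\section{Discussion and Future Directions}

We have shown that, for guarantees of at least $1/\sqrt2$, randomization does not lower the infimum of the achievable incentive ratios. Although every agent can misreport her breakpoints, a mechanism can arrange that only one agent profits noticeably from doing so, and it can compensate her with cake that would otherwise be discarded.

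Our analysis uses $2\alpha^2\ge1$ in Lemmas~\ref{lem:any} and~\ref{lem:leader}. We do not know whether randomization starts to help below this threshold. At the other end, the guarantee of Theorem~\ref{thm:sqrt} vanishes as $\epsilon\to0$. The question of \cite{BTWY23} on deterministic mechanisms that are exactly truthful therefore remains open for constant guarantees.

The mechanisms of Theorems~\ref{thm:main} and~\ref{thm:sqrt} make a number of cuts that grows with the reciprocal of the smallest width, which can be exponential in the size of the input. It would be interesting to know whether the ratio $2\alpha$ can be approached with polynomially many cuts. Finally, our mechanisms are not designed to be envy-free, and the best trade-off under this additional requirement is a natural next question.

\end{document}
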